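# Mean field games with terminal state constraints: existence at bracket step two, counterexamples at step three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far linearity of the dynamics can be relaxed in the mean field games (MFGs) with terminal state constraints of Campi, Di Persio and Vardanyan. We keep zero running cost, full control of the volatility and interaction through a strongly convex terminal cost, and we allow any $C^2$ state drift with bounded derivatives. The answer involves the Lie brackets of the constant matrices through which the volatility enters the drift. Suppose these matrices and their first brackets have full rank at every nonzero vector. Then best responses exist and are unique for every initial state in the interior of the feasible set. Without common noise and under a semi-monotonicity condition, a MFG solution exists. If the rank condition fails along a mirror symmetry, we construct a smooth drift and a quadratic cost for which no solution exists, from a segment of interior initial states. This happens in an example where Hörmander's condition holds at step three. For matrices indexed by the edges of a graph, solutions exist for all such data exactly when the graph has diameter at most two.

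*Keywords:* Mean field games, state constraints, non-existence, Hörmander's condition, backward SDEs.

*AMS Mathematics Subject Classification 2020:* 49N80, 93E20, 35H10.

## 1 Introduction

Mean field games go back to Lasry and Lions [20] and to Huang, Malhamé and Caines [14]. Campi, Di Persio and Vardanyan [6] study a version in which each player controls her volatility and must end in a closed convex set $\mathcal D$. Following El Karoui, Peng and Quenez [12] and Ji and Zhou [16], they take the terminal state as the control and obtain a maximum principle for nonlinear dynamics. Their existence result [6, Theorem 3.10] is for scalar linear dynamics with zero running cost. Their uniqueness result [6, Corollary 3.9] requires affine dynamics.

In this paper we examine whether linearity in the state is needed. The representative player has dynamics

$$
dX_t=\Big(b(t,X_t)+\sum_{k=1}^d C_kq^k_t\Big)dt+\sum_{k=1}^d q^k_t\,dW^k_t,\qquad X_0=a,\quad X_T\in\mathcal D\subset\mathbb R^n, \tag{1.1}
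$$

and minimizes $\mathbb E[\phi(X_T,\mu)]$, where $\phi$ is strongly convex in the state. At equilibrium, $\mu$ is the law of $X_T$. The constant $n\times n$ matrices $C_k$ play the role of risk premia. When $b$ is nonlinear, the player's problem is in general not convex. The relevant condition turns out to be the following.

**(B)** There are no nonzero vectors $y,e\in\mathbb R^n$ such that $y\cdot C_ke=y\cdot[C_k,C_l]e=0$ for all $k,l$.

Equivalently, the noise fields $y\mapsto -C_k^\top y$ of the *adjoint* equation satisfy Hörmander's condition at step two away from the origin. We prove two results.

1. If (B) fails along a mirror symmetry of the $C_k$, there is a smooth drift with bounded derivatives for which the MFG with cost $\frac12|x|^2$ has no solution (Theorem 3.1). The initial state lies in the interior of the feasible set.
2. If (B) holds, every $C^2$ drift with bounded derivatives gives a unique best response from each interior initial state. In the absence of common noise, the MFG then has a solution under a semi-monotonicity assumption (Theorem 4.1).

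The first result applies to scalar premia $C_k=\rho_kI$ in every dimension $n\ge2$. It also applies to a family satisfying Hörmander's condition at step three, so the number two in (B) cannot be increased.

A scaling argument explains the threshold. In a short time $\tau$, the noise moves the adjoint by about $\tau^{j/2}$ along a bracket of length $j$, while the nonlinearity moves it by about $\tau$. For $j\le2$ the noise can compete. For $j\geq3$ the Legendre transform of the value function can develop a kink. At such a kink the player would like her state to split instantaneously, which no continuous process does.

Existence results for nonlinear wealth equations usually assume concavity, as in Cuoco and Cvitanić [8] and Ji and Shi [15]. Convexity assumptions also underlie the existence of strict controls in [5] and, for MFGs, in Lacker [19]. That nondegenerate noise can replace convexity is a classical idea: see Davis [9] for drift control and Delarue [10] for forward-backward equations. Our concern is how degenerate the adjoint noise may be. In MFGs with Hörmander diffusions [11, 17], the bracket condition is imposed instead on the noise of the state.

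Several ingredients have known precedents. Convexification by a quick lottery appears in Bouchard, Elie and Réveillac [3], and optimal martingales with jumps appear in Cardaliaguet and Rainer [7]. Our threshold parallels the critical exponent for fractional Burgers and Hamilton–Jacobi equations [1, 18, 23]. The relations in (B) have the form of Goh's condition [13], and couplings of Lévy areas go back to [2].

Section 2 sets up the problem and its dual function. Section 3 constructs the counterexamples, and Section 4 proves existence under (B). Section 5 applies both results to specific families of premia. The appendix proves the auxiliary statements.

## 2 Setting

Let $W$ be a $d$-dimensional Brownian motion, $d\ge1$, with augmented natural filtration $(\mathcal F_t)$. We write $\mathbb E_s$ for conditional expectation given $\mathcal F_s$ and $\|\cdot\|$ for the $L^2$ norm. The letter $K$ denotes constants that may change from line to line. We write $M_p(\mu)=(\int|x|^pd\mu)^{1/p}$, and $\mathcal W_1$ is the 1-Wasserstein distance.

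The set $\mathcal D$ is nonempty, closed and convex. The controls $q^k$ are $\mathbb R^n$-valued, progressively measurable and square integrable. Our standing assumptions are:

**(H1)** $b$ is continuous and twice differentiable in $x$, and $D_xb$, $D_x^2b$ are bounded and continuous.

**(H2)** $\phi(\cdot,\mu)$ is $C^1$, normalized by $\phi(0,\mu)=0$, and for some $\lambda>0$,
$$\phi(x,\mu)\ge\phi(x',\mu)+\phi_x(x',\mu)\cdot(x-x')+\lambda|x-x'|^2.$$
Moreover $|\phi_x(x,\mu)|\le K(1+|x|+M_1(\mu))$ and $|\phi_x(x,\mu)-\phi_x(x,\mu')|\le K\mathcal W_1(\mu,\mu')$.

Let $L^2(\mathcal D)$ be the set of square-integrable $\mathcal D$-valued random variables. For $\xi\in L^2(\mathcal D)$, the equation in (1.1) has a unique solution $X^\xi$ with terminal value $\xi$ [21]. The usual estimates give, for $r\le s$,

$$
\Big\|\sup_t|X^\xi_t-X_t^{\xi'}|\Big\|\le K\|\xi-\xi'\|,\qquad \|X^\xi_r-\mathbb E_rX^\xi_s\|\le K\sqrt{s-r}\,(1+\|X^\xi_s\|), \tag{2.1}
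$$

and likewise for earlier terminal times. The *feasible set* is $\mathcal I=\{X_0^\xi:\xi\in L^2(\mathcal D)\}$.

**Definition 2.1.** A *best response* to $\mu$ is a minimizer of $\mathbb E[\phi(\xi,\mu)]$ over all $\xi\in L^2(\mathcal D)$ with $X_0^\xi=a$. A *MFG solution* is a best response to its own law.

This is [6, Definition 2.3] without common noise, since only the terminal law enters the data.

For the rest of this section we fix $\mu$ and omit it. Let $L^2_t(\mathcal D)$ consist of the $\xi\in L^2(\mathcal D)$ that depend only on the increments of $W$ after time $t$. For these, $X_t^\xi$ is deterministic. Define

$$
U(t,y)=\sup_{\xi\in L^2_t(\mathcal D)}\big\{y\cdot X^\xi_t-\mathbb E[\phi(\xi)]\big\}.
$$

We call $\xi$ *$\eta$-optimal at $(t,y)$* if it comes within $\eta$ of this supremum. The function $U$ is convex in $y$. By (H2), $|U|\le K(1+|y|^2)$, and a 1-optimal $\xi$ satisfies $\|\xi\|\le K(1+|y|)$. In particular, subgradients of $U$ grow at most linearly in $y$, uniformly in $t$. To make $0$ an interior time, we extend $b$ by $b(0,\cdot)$ and regard $U$ as defined for $t\ge-1$.

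Write $p\in\partial_\eta U(s,y)$ if $U(s,y')\ge U(s,y)+p\cdot(y'-y)-\eta$ for all $y'$. For an $\mathcal F_s$-measurable vector $Y$, define the *gap*

$$
\Gamma_s(\xi,Y)=U(s,Y)-Y\cdot X^\xi_s+\mathbb E_s[\phi(\xi)].
$$

Set $B_k=-C_k^\top$, and let $\tilde Y$ solve $d\tilde Y=\sum_kB_k\tilde Y\,dW^k$ with $\tilde Y_t=y$. Its generator is $Lf=\frac12\sum_k(B_ky)^\top D^2f\,(B_ky)$. Itô's formula for $\tilde Y\cdot X^\xi$ gives, for $\xi\in L^2_t(\mathcal D)$ and $s>t$,

$$
y\cdot X^\xi_t-\mathbb E[\phi(\xi)]=\mathbb E[U(s,\tilde Y_s)]-\mathbb E[\Gamma_s(\xi,\tilde Y_s)]-\mathbb E\int_t^s\tilde Y_r\cdot b(r,X^\xi_r)\,dr. \tag{2.2}
$$

The next four lemmas do not use (B). They are proved in Appendix A.

**Lemma 2.2.**

(i) Almost surely, $\Gamma:=\Gamma_s(\xi,Y)\ge0$ and $X_s^\xi\in\partial_\Gamma U(s,Y)$.

(ii) Given $Y\in L^2(\mathcal F_s)$ and $\eta\in(0,1]$, there is $\xi$ with $\Gamma_s(\xi,Y)\le\eta$ and $\|\xi\|\le K(1+\|Y\|)$. If $Y$ depends only on increments after $t\le s$, so does $\xi$.

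(iii) $U$ is continuous and, in the sense of distributions,
$$\partial_tU+LU=y\cdot b(t,\nabla U). \tag{2.3}$$

Continuity of $U$ has a consequence that we use repeatedly:

$$
(s_m,y_m,\eta_m)\to(t,y,0),\quad p_m\in\partial_{\eta_m}U(s_m,y_m)\quad\Longrightarrow\quad\operatorname{dist}(p_m,\partial U(t,y))\to0. \tag{2.4}
$$

**Lemma 2.3.** Let $a\in\operatorname{int}\mathcal I$. Then $a\in\partial U(0,y)$ for some $y$, and for every such $y$,
$$\inf\{\mathbb E[\phi(\xi)]:X_0^\xi=a\}=y\cdot a-U(0,y).$$

**Lemma 2.4.** Let $\xi$ be $\eta$-optimal at $(t,y)$, with $\eta\le1$, and let $Y$ solve the adjoint equation
$$dY_r=-D_xb(r,X^\xi_r)^\top Y_r\,dr+\sum_kB_kY_r\,dW^k_r,\qquad Y_t=y. \tag{2.5}$$
Then $\mathbb E[\Gamma_s(\xi,Y_s)]\le K\eta^{1/3}$ for all $s\in(t,T]$, where $K$ depends on $y$.

**Lemma 2.5.** The function $U$ is unchanged if we enlarge $W$ by independent Brownian motions whose matrices $C_k$ are zero.

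## 3 Non-existence of a MFG solution

Let $n\ge2$, and let $R=\operatorname{diag}(1,\dots,1,-1)$. We assume that (B) fails in the following symmetric way.

**(S)** For all $k,l$, we have $RC_kR=\pm C_k$ and $e_1\cdot C_ke_n=e_1\cdot[C_k,C_l]e_n=0$.

The data are

$$
b(x)=-\Lambda\,\psi(x_n)\,e_1,\qquad\psi(s)=\sqrt{1+s^2},\qquad\Lambda=\frac{36}T,\qquad\phi(x,\mu)=\tfrac12|x|^2. \tag{3.1}
$$

**Theorem 3.1.** Assume (S), and let $T$ be small enough. Let $\mathcal D$ be any closed convex set with $R\mathcal D=\mathcal D$ that contains a large enough ball about the origin. Then $\operatorname{int}\mathcal I$ contains a nontrivial segment of initial states for which the problem with data (3.1) has no best response. In particular, the MFG has no solution.

*Proof.* Write $y=(y',z)$ with $z=y_n$. Call $k$ *even* if $RB_kR=B_k$ and *odd* otherwise. For even $k$, we have $B_ke_n=\beta_ke_n$ and $(B_ky)_n=\beta_kz$ for some $\beta_k$. For odd $k$,
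$$B_ky=z\,v_k+\omega_k(y)\,e_n,$$
where $v_k\perp e_n$ and the linear form $\omega_k$ does not depend on $z$. By (S), $B_ke_1=0$ for odd $k$. Hence

$$
\omega_k(e_1)=0,\qquad\omega_k(B_le_1)=e_n\cdot[B_k,B_l]e_1=0\qquad(k\text{ odd},\ l\text{ arbitrary}). \tag{3.2}
$$

Replace $X$ by $RX$ and change the sign of $W^k$ for odd $k$. This maps solutions to solutions and preserves the cost. Therefore $U$ is even in $z$.

Put $\sigma=10^{-4}$ and
$$\delta(t,y)=|y'-e_1|^4+\sum_{k\text{ odd}}\omega_k(y)^2+2\sigma\,(t/T)^2.$$

**Claim 3.2.** If $T$ is small enough, then for $0\le t\le T$, $|y'-e_1|\le\frac18$ and $0\le z\le\frac18$,
$$U(t,y',z)-U(t,y',0)\ge\frac\sigma2\,\big(z-\delta(t,y)\big).$$

The claim is proved by a barrier argument in Appendix A. We now deduce the theorem.

*Step 1: the initial states.* Since $\delta(0,e_1)=0$, the claim gives $p\in\partial U(0,e_1)$ with $p_n\ge\sigma/2$. By symmetry, $Rp$ is also a subgradient. So every point
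$$a=(p',a_n),\qquad|a_n|<\sigma/2,$$
belongs to $\partial U(0,e_1)$.

These points are bounded independently of $\mathcal D$, because the bound $|U|\le K(1+|y|^2)$ is uniform over all $\mathcal D\ni0$. The control $q=0$ displaces an initial state $x$ by at most $36(1+|x|)$. Hence $a\in\operatorname{int}\mathcal I$ once $\mathcal D$ contains a large enough ball.

*Step 2: an upper bound.* Suppose that a best response $\hat\xi$ exists for such an $a$. By Lemma 2.3, it attains $U(0,e_1)$. Let $\tilde Y$ start from $e_1$ at time $0$. As $r\to0$, we have $X^{\hat\xi}_r\to a$ and $\tilde Y_r\to e_1$ in $L^2$. Since gaps are nonnegative, (2.2) gives

$$
U(0,e_1)\le\mathbb E[U(t,\tilde Y_t)]+\Lambda\,\psi(a_n)\,t+o(t). \tag{3.3}
$$

*Step 3: a better control.* We have $\|\tilde Y_t-e_1\|\le K\sqrt t$. By (3.2), the integrands in
$$\omega_k(\tilde Y_t)=\sum_l\int_0^t\omega_k(B_l\tilde Y_r)\,dW^l_r$$
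vanish when $\tilde Y_r=e_1$. So $\|\omega_k(\tilde Y_t)\|\le Kt$. The equation for the last coordinate and Gronwall's lemma then give $\|\tilde Y^n_t\|\le Kt^{3/2}$. Also, $\delta(t,\tilde Y_t)=O(t^2)$ in probability.

Put $Y^*=\tilde Y_t+t^{5/4}e_n$. By Lemma 2.2(ii), choose $\xi$, depending on $t$, with $\Gamma_t(\xi,Y^*)\le t^2$. Its state $X$ is bounded in $L^2$, uniformly in $t$. The Lipschitz bound on $U$ gives $\mathbb E[\Gamma_t(\xi,\tilde Y_t)]\le Kt^{5/4}$.

The last coordinate $z^*$ of $Y^*$ satisfies $z^*/t^{5/4}\to1$ in probability. Since $X_t\in\partial_{t^2}U(t,Y^*)$, Claim 3.2 gives, with probability tending to one,
$$z^*X^n_t\ge\frac\sigma2\big(z^*-\delta(t,\tilde Y_t)\big)-t^2.$$
By uniform integrability, $\liminf_{t\to0}\mathbb E[X^n_t]\ge\sigma/2$. By Jensen's inequality and (2.1), uniformly in $r\le t$,
$$\mathbb E[\tilde Y^1_r\,\psi(X^n_r)]\ge\psi(\mathbb E[X^n_t])-K\sqrt t.$$
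Now (2.2) yields
$$U(0,e_1)\ge\mathbb E[U(t,\tilde Y_t)]+\Lambda\,\psi(\sigma/2)\,t-o(t).$$
This contradicts (3.3), because $\psi(a_n)<\psi(\sigma/2)$. ∎

**Remark 3.3.** The data (3.1) satisfy assumptions (A1)–(A5), (C1) and (C3)–(C5) of [6]. Since they do not involve $\mu$, any components of $W$ may be regarded as common noise.

The failure also persists under genuine monotone interaction. Take $a_n=0$ and $\phi=\frac12|x|^2+\theta x_nm$, where $m=\int x_n\,d\mu$ and $\theta>0$. Comparing a MFG solution with its mirror image gives $\theta m^2\le-\theta m^2$. So $m=0$, and the solution would be a best response for (3.1).

## 4 Existence of a MFG solution

For the fixed point we use a weak form of the Lasry–Lions condition.

**(H3)** There is $\kappa\in[0,\lambda)$ such that, for all $\mu,\mu'\in\mathcal P_2(\mathcal D)$,
$$\int\big(\phi(x,\mu)-\phi(x,\mu')\big)\,d(\mu-\mu')(x)\ge-\kappa\,\mathcal W_1(\mu,\mu')^2-K.$$

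This holds if $\phi$ is Lasry–Lions monotone, meaning that the left side is nonnegative. It also holds whenever $\mathcal D$ is bounded.

**Theorem 4.1.** Assume (H1), (H2) and (B), and let $a\in\operatorname{int}\mathcal I$.

(i) Every $\mu$ has a unique best response, and every minimizing sequence converges to it in $L^2$. It satisfies the maximum principle of [6, Theorem 3.1] with $h_0=1$.

(ii) Under (H3), a MFG solution exists. It is unique if $\phi$ is Lasry–Lions monotone.

The main task is to show that $\nabla U$ is locally Lipschitz in $y$. We fix $\mu$ until the proof of (ii).

### 4.1 Absence of kinks

**Proposition 4.2.** Let $t<T$, and let $p^\pm\in P:=\partial U(t,y)$ realize the diameter of $P$. Then $e=p^+-p^-$ satisfies
$$e\cdot B_ky=e\cdot[B_k,B_l]y=0\qquad\text{for all }k,l.$$
Consequently, under (B), $\nabla U$ exists and is continuous on $\{t<T,\ y\ne0\}$.

*Proof.* Assume $e\ne0$. The point $p^\pm$ is the unique maximizer of $\pm e\cdot p$ over $P$.

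*Step 1: two nearly optimal controls.* Let $\xi$ be $\epsilon^2$-optimal at $(t,y\pm\epsilon e)$. Then $\xi$ is $O(\epsilon)$-optimal at $(t,y)$. Moreover,
$$U(t,y)\pm\epsilon\,e\cdot X^\xi_t\ge U(t,y\pm\epsilon e)-\epsilon^2\ge U(t,y)\pm\epsilon\,e\cdot p^\pm-\epsilon^2.$$
Together with (2.4), this shows that $X_t^\xi\to p^\pm$ as $\epsilon\to0$.

Let $s=t+\tau$. By Lemma 2.4, for each small $\tau$ there are controls, bounded in $L^2$, whose states $X^\pm$, adjoints $Y^\pm$ and gaps $\Gamma^\pm$ satisfy
$$|X^\pm_t-p^\pm|\le\tau,\qquad\mathbb E[\Gamma^\pm_s]\le\tau^2.$$
By (2.4) and (2.1), any limit law of $X_s^\pm$ as $\tau\to0$ is carried by $P$ and has mean $p^\pm$. Hence $X_s^\pm\to p^\pm$ in probability.

*Step 2: expansion of the adjoints.* Let $\Delta W=W_s-W_t$, and define the Lévy areas
$$\mathsf A^{kl}=\tfrac12\int_t^s\big((W^l_r-W^l_t)\,dW^k_r-(W^k_r-W^k_t)\,dW^l_r\big).$$
Iterating (2.5) gives

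$$
Y_s^\pm=y+\sum_kB_ky\,\Delta W^k+Q_\tau(\Delta W)+\sum_{k<l}[B_k,B_l]y\,\mathsf A^{kl}+\mathsf R^\pm. \tag{4.1}
$$

Here $Q_\tau$ is the same polynomial for both signs, and $Q_\tau(\Delta W)=O(\tau)$ in probability. The remainder $\mathsf R^\pm$ is the drift integral plus a term of order $\tau^{3/2}$ in $L^2$. So $|\mathsf R^\pm|\le K\tau$ with probability tending to one.

*Step 3: coupling.* Each triple $(X_s^\pm,Y_s^\pm,\Gamma_s^\pm)$ is a function of the Brownian increments on $[t,s]$. We evaluate the "$+$" triple on $W$ and the "$-$" triple on a second Brownian motion $\bar W$. For any coupling, adding the two subgradient inequalities gives

$$
(X^+_s-X^-_s)\cdot(Y^+_s-Y^-_s)\ge-\Gamma^+_s-\Gamma^-_s. \tag{4.2}
$$

First take $\bar W$ independent of $W$. Divide (4.2) by $\sqrt\tau$ and let $\tau\to0$. We find that a centred Gaussian variable of variance $2\sum_k(e\cdot B_ky)^2$ is nonnegative. Hence $e\cdot B_ky=0$ for all $k$.

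Next take $\Delta\bar W=\Delta W$, with independent Brownian bridges. In the difference of the two expansions (4.1), only the areas and the remainders survive. Put
$$\Xi=\tau^{-1}\sum_{k<l}c_{kl}\,(\mathsf A^{kl}-\bar{\mathsf A}^{kl}),\qquad c_{kl}=e\cdot[B_k,B_l]y.$$
The law of $\Xi$ does not depend on $\tau$. Dividing (4.2) by $\tau$ and letting $\tau\to0$, we get $\Xi\ge-K$ almost surely.

Since $\Xi$ is symmetric, it is bounded. It belongs to the second Wiener chaos, whose nonzero elements are unbounded, so $\Xi=0$. The areas are orthogonal, have variance $\tau^2/4$ and have conditional mean zero given $\Delta W$. Therefore $0=\mathbb E[\Xi^2]=\frac12\sum_{k<l}c_{kl}^2$.

The last assertion follows from (B) and (2.4). ∎

### 4.2 Lipschitz regularity of the gradient

We use the following theorem of Rothschild and Stein [22, Theorems 13 and 18]. See [4] for a detailed proof of the estimate in the presence of $Z_0$.

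Let $Z_0,\dots,Z_d$ be smooth vector fields on a manifold whose iterated brackets span every tangent space. Let $\mathcal L=Z_0+\frac12\sum_{k\ge1}Z_k^2$ and $1<p<\infty$. Write $\|v\|_{2,p}$ for the sum of the $L^p$ norms of $v$, $Z_0v$, $Z_kv$ and $Z_kZ_lv$, with $k,l\ge1$. If $v,\mathcal Lv\in L^p_{\rm loc}$, then all these derivatives belong to $L^p_{\rm loc}$. For such $v$ supported in a fixed compact set,

$$
\|v\|_{2,p}\le K\big(\|\mathcal Lv\|_p+\|v\|_p\big),\qquad\text{and}\qquad\|v\|_\infty\le K\|v\|_{2,p}\ \text{ if $p$ is large.} \tag{4.3}
$$

**Proposition 4.3.** Under (B), $\nabla U$ is Lipschitz in $y$ on compact subsets of $\{t<T,\ y\ne0\}$.

*Proof.* Fix $(t_0,y_0)$ in this set.

*Step 1: lifting.* Let $G$ be the connected matrix Lie group whose Lie algebra is generated by the $B_k$. For $A$ in this algebra, put $Z_Av(g)=\frac d{ds}v(e^{sA}g)|_{s=0}$, and write $Z_k=Z_{B_k}$. For $y$ near $y_0$, set $v^y(t,g)=U(t,gy)$. The advantage is that the parameter $y$ does not enter the vector fields.

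By (B), choose $A_1,\dots,A_n$ among the $B_k$ and the $[B_k,B_l]$ so that the vectors $A_jy_0$ form a basis. Write $\nabla_Av=(Z_{A_j}v)_j$. For $g$ near the identity,
$$\nabla U(t,gy)=\Theta(gy)\,\nabla_Av^y(t,g),$$
where $\Theta$ is a smooth matrix function.

The map $g\mapsto gy$ is a submersion, so (2.3) lifts to
$$\partial_tv^y+\tfrac12\sum_kZ_k^2v^y=H(t,gy,\nabla_Av^y),$$
where
$$H(t,y,\pi)=y\cdot b(t,\Theta(y)\pi)+\tfrac12\sum_kB_k^2y\cdot\Theta(y)\pi.$$
Let $\beta$ be the value of $H_\pi$ at $(t_0,y_0,\nabla_Av^{y_0}(t_0,I))$. Put $Z_0=\partial_t-\sum_j\beta_jZ_{A_j}$ and $\bar H=H-\beta\cdot\pi$. The fields $Z_0,\dots,Z_d$ are bracket generating on $\mathbb R\times G$, and

$$
\mathcal Lv^y=\bar H(t,gy,\nabla_Av^y). \tag{4.4}
$$

The right side is locally bounded, so the theorem above applies to $v^y$ for every $p$. By Proposition 4.2, $\nabla_Av^y$ is continuous in $(t,g,y)$. Given $\epsilon>0$, we can therefore choose neighbourhoods $\Omega$ of $(t_0,I)$ and of $y_0$ on which all arguments of $\bar H$ stay in a convex set where $|\bar H_\pi|\le\epsilon$.

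*Step 2: a linear estimate.* Let $p\ge2$ and $\Omega'\Subset\Omega$. If $\epsilon$ is small, depending on $p$, then for $v$ with locally finite $\|v\|_{2,p}$,

$$
|\mathcal Lv|\le\epsilon|\nabla_Av|+f\ \text{ on }\Omega\quad\Longrightarrow\quad\|v\|_{2,p;\Omega'}\le K\big(\|f\|_{p;\Omega}+\|v\|_{p;\Omega}\big). \tag{4.5}
$$

To see this, apply (4.3) to $\chi^2v$, where $\chi$ is a cutoff. Each $Z_{A_j}$ is a $Z_k$ or a commutator of two of them, so the term containing $\epsilon$ can be absorbed. The terms produced by differentiating $\chi$ are bounded by $K(\sum_k\|\chi Z_kv\|_p+\|v\|_p)$. They are handled by Young's inequality and
$$\|\chi Z_kv\|_p^2\le K\|v\|_p\big(\|\chi^2Z_k^2v\|_p+\|\chi Z_kv\|_p\big).$$
The last inequality follows by integrating $\int\chi^p|Z_kv|^p$ by parts with respect to left Haar measure.

*Step 3: differences in $y$.* Fix a large $p$, and take $\epsilon$ small enough for both $p$ and $2p$. The difference $v^y-v^{y'}$ is bounded by $K|y-y'|$. By (4.4), it satisfies the hypothesis of (4.5) with $f=K|y-y'|$. Hence

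$$
\|\nabla_Av^y-\nabla_Av^{y'}\|_{2p;\Omega'}\le K|y-y'|. \tag{4.6}
$$

Now let $v=v^{y+h}+v^{y-h}-2v^y$. Since $\nabla_yv^y=g^\top\Theta(gy)\nabla_Av^y$, estimate (4.6) gives $\|v\|_{p;\Omega'}\le K|h|^2$. Taylor's formula in (4.4) gives
$$|\mathcal Lv|\le\epsilon|\nabla_Av|+K\Big(|h|^2+\sum_\pm|\nabla_Av^{y\pm h}-\nabla_Av^y|^2\Big).$$
By (4.6), the last term has $L^p(\Omega')$ norm at most $K|h|^2$. Applying (4.5) on a smaller set, and then (4.3), we get $|v|\le K|h|^2$ near $(t_0,I)$.

At $g=I$ this reads $U(t,y+h)+U(t,y-h)-2U(t,y)\le K|h|^2$. A convex function with this property has a Lipschitz gradient. ∎

### 4.3 Proof of Theorem 4.1

(i) Let $(\xi^m)$ be a minimizing sequence, and take $y$ from Lemma 2.3. Then $\xi^m$ is $o(1)$-optimal at $(0,y)$. Let $X^m$ be its state and $Y^m$ its adjoint, with $Y_0^m=y$.

We first show that $Y_T^m$ converges in $L^2$. This is trivial if $y=0$. Otherwise, linearity of (2.5) bounds all moments of $\sup_t|Y^m_t|$ and $\sup_t|Y^m_t|^{-1}$, uniformly in $m$. Lemma 2.4 and (2.4) then give $X^m_s-\nabla U(s,Y^m_s)\to0$ in probability for every $s\in(0,T)$. Thus $Y^m$ solves
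$$dY=-D_xb(t,\nabla U(t,Y))^\top Y\,dt+\sum_kB_kY\,dW^k$$
up to a drift error that tends to zero in $L^2(dt\otimes d\mathbb P)$.

By Proposition 4.3, the coefficients are Lipschitz in $Y$ on each set $\{t\le s,\ N^{-1}\le|Y|\le N\}$ with $s<T$. Stop two of the processes when either leaves this set, apply Gronwall's lemma, and let $N\to\infty$. It follows that $(Y^m_s)_m$ is Cauchy in probability, and hence in $L^2$. Since $\|Y_T^m-Y^m_s\|\le K\sqrt{T-s}$, the sequence $(Y^m_T)$ converges.

Let $\Pi(y)$ be the maximizer of $y\cdot x-\phi(x)$ over $\mathcal D$. By (H2), $\Pi$ is Lipschitz and $\Gamma_T(\xi,Y)\ge\lambda|\xi-\Pi(Y)|^2$. Lemma 2.4 with $s=T$ shows that $\xi^m-\Pi(Y_T^m)\to0$ in $L^2$.

So $\xi^m$ converges, and its limit $\hat\xi$ is a best response. Alternating two best responses gives a minimizing sequence, so they coincide. Finally, the constant sequence $\hat\xi$ gives $\hat\xi=\Pi(Y_T)$, that is,
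$$(\phi_x(\hat\xi)-Y_T)\cdot(x-\hat\xi)\ge0\qquad\text{for all }x\in\mathcal D.$$
This is the condition of [6] with adjoint $-Y$, $h_1=-y$ and $h_0=1$.

(ii) Let $\Psi(\mu)$ be the law of the best response to $\mu$. Fix a feasible control and call its law $\mu_0$. Comparison with this control bounds $M_2(\Psi(\mu))$ whenever $M_1(\mu)$ is bounded.

If $\mu_m\to\mu$ in $\mathcal W_1$, then (H2) shows that the best responses to $\mu_m$ form a minimizing sequence for $\mu$. By (i), $\Psi$ is continuous.

Suppose that $\mu=\vartheta\Psi(\mu)+(1-\vartheta)\mu_0$ for some $\vartheta\in[0,1]$. Optimality gives $\int\phi(\cdot,\mu)\,d(\mu-\mu_0)\le0$. By (H2) and (H3),
$$\lambda M_2(\mu)^2-K(1+M_2(\mu))\le\int\phi(\cdot,\mu_0)\,d(\mu-\mu_0)\le\kappa\big(M_2(\mu)+M_2(\mu_0)\big)^2+K.$$
Since $\kappa<\lambda$, we get $M_2(\mu)\le N_0$, with $N_0$ independent of $\vartheta$.

Now let $\vartheta(\mu)\in[0,1]$ be a continuous function of $M_1(\mu)$, equal to $1$ below $N_0$ and to $0$ above $N_0+1$. For large $N$, the map
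$$\mu\mapsto\vartheta(\mu)\Psi(\mu)+(1-\vartheta(\mu))\mu_0$$
sends the convex, $\mathcal W_1$-compact set $\{\mu\in\mathcal P_2(\mathcal D):M_2(\mu)\le N\}$ into itself. Schauder's theorem gives a fixed point. There $M_1(\mu)\le N_0$, so $\vartheta(\mu)=1$ and $\mu=\Psi(\mu)$.

If there were two different solutions, with laws $\mu$ and $\mu'$, both optimality inequalities would be strict by (i). Their sum gives $\int(\phi(\cdot,\mu)-\phi(\cdot,\mu'))\,d(\mu-\mu')<0$, which is impossible when $\phi$ is monotone. ∎

## 5 Application to scalar and network risk premia

**Scalar premia.** The most direct multidimensional version of the investment model in [6, Section 4] has $C_k=\rho_kI$. These matrices satisfy (S) for every $n\ge2$. By Theorem 3.1, existence can fail for a smooth nonlinear drift already in dimension two.

**Network premia.** Let $\mathcal G$ be an undirected graph on $\{1,\dots,n\}$ with at least one edge and no loops. For each ordered pair $(i,j)$ of adjacent vertices, take one Brownian motion with matrix $E_{ij}=e_ie_j^\top$. The exposure of coordinate $j$ to this noise then pays a premium to coordinate $i$.

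**Corollary 5.1.** For this family, the following are equivalent.

(a) $\mathcal G$ has diameter at most two.

(b) The MFG has a solution for every $T$, every $\mathcal D$, all $b,\phi$ satisfying (H1)–(H3), and every $a\in\operatorname{int}\mathcal I$.

*Proof.* Assume (a). Each $E_{ij}$ with $i\ne j$ belongs to the family or equals a bracket $[E_{ik},E_{kj}]$ of two of its members. Along edges, $[E_{ij},E_{ji}]=E_{ii}-E_{jj}$. These matrices span $\mathfrak{sl}_n$, so (B) holds and Theorem 4.1 gives (b).

If (a) fails, relabel the vertices so that $1$ and $n$ are at distance at least three, possibly infinite. The $(1,n)$ entries of all $C_k$ and $C_kC_l$ vanish, and $RE_{ij}R=\pm E_{ij}$. Thus (S) holds, and Theorem 3.1 contradicts (b). ∎

For the path on four vertices, brackets of length at most three span $\mathfrak{sl}_4$. The adjoint noise then satisfies Hörmander's condition at step three at every $y\ne0$, and yet (b) fails.

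**Remark 5.2.** We have not proved that (B) is necessary for families without a mirror symmetry. Theorem 4.1 also excludes common noise and time-dependent premia, both of which [6, Theorem 3.10] allows in the scalar linear case.

## Appendix A

### Proof of Lemma 2.2

(i) Past and future increments are independent. So every $\xi\in L^2(\mathcal D)$ is an $L^2$ limit of variables $\sum_j1_{A_j}\xi_j$, where $(A_j)$ is a finite $\mathcal F_s$-measurable partition and $\xi_j\in L^2_s(\mathcal D)$. For such a variable, $X_s=\sum_j1_{A_j}X_s^{\xi_j}$. Hence, almost surely,
$$y'\cdot X_s-\mathbb E_s[\phi(\xi)]\le U(s,y')\qquad\text{for all }y'.$$
This inequality passes to the limit and proves (i).

(ii) Take a dense sequence $(\xi_j)$ in $L^2_s(\mathcal D)$. Let $A_j$ be the event that $j$ is the first index for which $\xi_j$ is $\eta$-optimal at $(s,Y)$. Then $\xi=\sum_j1_{A_j}\xi_j$ has the stated properties.

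(iii) Let $s=t+\tau$ with $\tau\le1$, and put $P_\tau f(y)=\mathbb E[f(\tilde Y_s)]$. Write $I(\xi)$ for the expectation of the integral in (2.2). Take $\xi$ to be $\tau^2$-optimal at $(t,y)$, and take $\xi'$ from (ii) with $Y=\tilde Y_s$ and $\eta=\tau^2$. By (2.2),
$$I(\xi)+\mathbb E[\Gamma_s(\xi,\tilde Y_s)]-\tau^2\le P_\tau U(s,\cdot)(y)-U(t,y)\le I(\xi')+\tau^2.$$
Both $I(\xi)$ and $I(\xi')$ are $O(\tau(1+|y|^2))$. Together with the Lipschitz bound in $y$, this proves continuity of $U$. It also shows that both gaps are $O(\tau)$ in $L^1$.

Suppose that $U(t,\cdot)$ is differentiable at $y$. By (2.4), both states at time $s$ tend to $\nabla U(t,y)$ in probability, and hence in $L^{3/2}$. By (2.1), the same holds uniformly on $[t,s]$. So for almost every $(t,y)$, with locally bounded convergence,
$$\tau^{-1}\big(P_\tau U(t+\tau,\cdot)(y)-U(t,y)\big)\to y\cdot b(t,\nabla U(t,y)).$$

For $\varphi\in C_c^\infty$ and continuous $f$ of quadratic growth, Kolmogorov's equation gives
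$$\int\varphi\,(P_\tau f-f)\,dy=\int_0^\tau\!\!\int(L^*\varphi)\,P_rf\,dy\,dr.$$
Therefore the same difference quotient tends to $\partial_tU+LU$ in distributions. ∎

### A lottery lemma

**Lemma A.1.** Let $t<s\le T$ and $\xi_1,\dots,\xi_N\in L^2_t(\mathcal D)$. For a probability vector $\pi$, let $(A_j)$ be the partition given by consecutive quantile intervals of $W^1_s-W^1_{s-\epsilon}$, with $\mathbb P(A_j)=\pi_j$. Put $\xi^\pi=\sum_j1_{A_j}\xi_j$. Let $X^\pi$ solve the state equation on $[t,s]$ with terminal value $\sum_j\pi_jX_s^{\xi_j}$. Then, as $\epsilon\to0$ and uniformly in $\pi$,
$$X_t^{\xi^\pi}\to X_t^\pi,\qquad\mathbb E[\phi(\xi^\pi)]\to\sum_j\pi_j\,\mathbb E[\phi(\xi_j)].$$

*Proof.* For $p\in\{1,2\}$ and $\Xi\in L^p$,
$$\mathbb E_{s-\epsilon}[(1_{A_j}-\pi_j)\Xi]=\mathbb E_{s-\epsilon}\big[(1_{A_j}-\pi_j)(\mathbb E_s\Xi-\mathbb E_{s-\epsilon}\Xi)\big]\to0\quad\text{in }L^p.$$
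Taking $\Xi=\phi(\xi_j)$ gives the second assertion. For the first, note that $X_s^{\xi^\pi}=\sum_j1_{A_j}X_s^{\xi_j}$. Taking $\Xi=X^{\xi_j}_s$ and using (2.1), we get $\|X^{\xi^\pi}_{s-\epsilon}-X^\pi_{s-\epsilon}\|\to0$. Stability on $[t,s-\epsilon]$ completes the proof. ∎

### Proof of Lemma 2.3

Let $V(x)=\inf\{\mathbb E[\phi(\xi)]:X_0^\xi=x\}$. Its convex hull $\operatorname{co}V$ is bounded below, is finite near $a$, and has conjugate $U(0,\cdot)$. By convex duality, it suffices to show that $V(a)\le\operatorname{co}V(a)$.

Let $a=\sum_j\pi_jx_j$, with $x_j=X_0^{\xi_j}$. Since $a$ is an interior point, an arbitrarily small change in $\sum_j\pi_j\mathbb E[\phi(\xi_j)]$ lets us assume that all $\pi_j>0$ and that the $x_j$ affinely span $\mathbb R^n$. On a small closed ball about $a$ there is then an affine map $x\mapsto\pi(x)$ into the simplex such that $\sum_j\pi_j(x)x_j=x$ and $\pi(a)=\pi$.

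Apply Lemma A.1 with $t=0$, taking first $s$ and then $\epsilon$ small. The continuous map $x\mapsto X_0^{\xi^{\pi(x)}}$ is uniformly close to the identity. By Brouwer's theorem it takes the value $a$. Shrinking the ball, we obtain $V(a)\le\sum_j\pi_j\mathbb E[\phi(\xi_j)]$. ∎

### Proof of Lemma 2.4

Take $\xi'$ from Lemma 2.2(ii) with $\Gamma_s(\xi',Y_s)\le\eta$. Apply Lemma A.1 to $\xi,\xi'$ with weights $1-\pi,\pi$, and write $X=X^\xi$. Near-optimality of $\xi$ gives
$$y\cdot(X^\pi_t-X_t)-\pi\,\mathbb E[\phi(\xi')-\phi(\xi)]\le\eta.$$
By Itô's formula,
$$y\cdot(X_t^\pi-X_t)=\pi\,\mathbb E[Y_s\cdot(X_s^{\xi'}-X_s)]-\mathbb E\int_t^sY\cdot\big(b(X^\pi)-b(X)-D_xb(X)(X^\pi-X)\big)\,dr.$$
By (H1), the last integrand is at most $K|Y|\,|X^\pi-X|^{3/2}$ in absolute value. Hölder's inequality and (2.1) bound the last term by $K\pi^{3/2}$. Hence
$$\pi\big(\mathbb E[\Gamma_s(\xi,Y_s)]-\eta\big)\le\eta+K\pi^{3/2}.$$
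Choose $\pi=\eta^{2/3}$. ∎

### Proof of Lemma 2.5

We take $t=0$, the general case being the same. Adding a noise $W'$ can only increase $U$.

Conversely, take a control $(q,q')$ for $(W,W')$, with initial state $x$ and terminal state $\xi$. Approximate it by step processes whose values are bounded continuous functions of finitely many past values of $(W,W')$. Run the equation forward from $x$. The terminal state moves by at most $\eta$ in $L^2$, where $\eta$ is as small as we wish.

Now replace $W'^j$ by $\int_0^\cdot\sqrt2\cos(jmr)\,dW^1_r$. As $m\to\infty$, the resulting Gaussian process converges in law to $(W,W')$. We obtain a control for $W$ alone, in which $q^1$ is replaced by $q^1+\sqrt2\sum_jq'^j\cos(jmr)$. The additional drift has time integral $O(1/m)$, uniformly.

For step controls of this kind, the terminal state is a continuous function of the driving path. So the terminal states converge in law, with bounded fourth moments. Project them onto $\mathcal D$ and solve backward. By (2.1) and (H2), for large $m$ the initial state and the cost are within $K\eta$ of $x$ and $\mathbb E[\phi(\xi)]$. ∎

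### Proof of Claim 3.2

*Step 1: regularization.* Add $n$ Brownian motions whose adjoint matrices are $\epsilon e_je_1^\top$, for $j=1,\dots,n$ and $0<\epsilon\le1$. The last one is odd, with $\omega(y)=\epsilon y_1$, and the others are even. We keep the symbols $B_k$, $L$, $\delta$ for the enlarged family and call its dual function $U^\epsilon$.

By stability of BSDEs and Lemma 2.5, $U^\epsilon\to U$ pointwise as $\epsilon\to0$. The new $\delta$ exceeds the old one by $\epsilon^2y_1^2$. So it suffices to prove the claim for $U^\epsilon$, with a bound on $T$ that is independent of $\epsilon$.

Equation (2.3) is now locally uniformly parabolic on $\{y_1>0\}$. Since $\nabla U^\epsilon$ is locally bounded, interior $L^p$ and Schauder estimates show that $U^\epsilon$ is smooth there for $t<T$.

Let $u=\partial_zU^\epsilon$. By convexity and symmetry, $u\ge0$ for $z\ge0$. On $\{|y-e_1|\le\frac12\}$, the function $u$ is continuous up to time $T$ by (2.4), and $u(T,y)=z$. Define
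$$\zeta(y)=\sum_{k\text{ even}}\beta_kB_ky+\sum_{k\text{ odd}}\omega_k(y)v_k,\qquad\mathcal N[w]=\partial_tw+Lw+\zeta\cdot\nabla w+\Lambda y_1\psi'(w)\,\partial_zw.$$
Differentiating (2.3) in $z$ and using convexity, we get

$$
\mathcal N[u]=-z\sum_{k\text{ odd}}v_k^\top D^2U^\epsilon\,v_k\le0\qquad\text{for }z\ge0,\ y_1>0. \tag{A.1}
$$

*Step 2: the barrier.* Put
$$S=\sigma\big(1+t/T-8|y-e_1|^2\big),\qquad r=z/\delta,\qquad F=\tanh r,\qquad w=SF.$$
Let $F'=1-F^2$, so that $F''=-2FF'$. We work on the compact set $\mathcal Q=\{0\le t\le T,\ S\ge0,\ z\ge0\}$. On this set,
$$|y-e_1|\le\tfrac12,\qquad S\le2\sigma,\qquad\epsilon^2/4\le\delta\le K.$$
From now on, $K$ is independent of $T$ and $\epsilon$. We show that $\mathcal N[w]\ge0$ on $\mathcal Q$.

We start with the time derivative. We have $0\le\partial_t\delta\le\sqrt{8\sigma\delta}/T$ and $rF'\le F\sqrt{F'}$. Therefore
$$\partial_tw\ge\frac FT\Big(\sigma-S\sqrt{8\sigma F'/\delta}\Big)\ge\frac FT\Big(\frac{3\sigma}4-\frac{8S^2F'}\delta\Big).$$
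Next, $\partial_zw=SF'/\delta-16\sigma zF$, $\ w/2\le\psi'(w)\le w$ and $\frac12\le y_1\le\frac32$. So
$$\Lambda y_1\psi'(w)\,\partial_zw\ge\frac FT\Big(\frac{9S^2F'}\delta-864\sigma^2\Big).$$
Since $864\sigma\le\frac14$, adding the two estimates gives

$$
\partial_tw+\Lambda y_1\psi'(w)\,\partial_zw\ge\frac FT\Big(\frac\sigma2+\frac{S^2F'}\delta\Big). \tag{A.2}
$$

*Step 3: the diffusion terms.* Let $\partial_h$ denote the derivative in the frozen direction $h=B_ly$. From $z=r\delta$,
$$\partial_hr=\frac{h_n}\delta-r\,\frac{\partial_h\delta}\delta,\qquad\partial_h^2r=-2\,\partial_hr\,\frac{\partial_h\delta}\delta-r\,\frac{\partial_h^2\delta}\delta.$$

Suppose that $l$ is even. For the original matrices, (3.2) gives $|\omega_k(h)|\le K|y'-e_1|$. If $k$ or $l$ is an added index, then $|\omega_k(h)|\le K\epsilon$. In both cases $|\omega_k(h)|\le K\delta^{1/4}$. Hence $|\partial_h\delta|\le K\delta^{3/4}$ and $|\partial_h^2\delta|\le K\delta^{1/2}$. Since $h_n=\beta_lr\delta$,
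$$|\partial_hr|\le Kr\delta^{-1/4},\qquad|\partial_h^2r|\le Kr\delta^{-1/2}.$$

Suppose that $l$ is odd. Then $h=zv_l+\omega_l(y)e_n$, with $|\omega_l(y)|\le\delta^{1/2}$. Since $|\nabla\delta|\le K\delta^{1/2}$ and $\delta$ does not depend on $z$, we have
$$|\partial_h\delta|\le Kz\delta^{1/2},\qquad|\partial_h^2\delta|\le Kz^2,\qquad|\partial_hS|\le Kz.$$
Therefore
$$|\partial_hr|\le K(\delta^{-1/2}+r^2),\qquad|\partial_h^2r|+|\partial_hS\,\partial_hr|\le Kr(1+r^2).$$

The same bounds give $|\zeta\cdot\nabla r|\le Kr\delta^{-1/4}$. Consequently, every term of $Lw+\zeta\cdot\nabla w$ is bounded by $K$ times one of
$$F,\qquad FF'/\delta,\qquad r(1+r)^3F'\delta^{-1/2}.$$
Since $r(1+r)^3\sqrt{F'}\le KF$, we conclude that

$$
|Lw+\zeta\cdot\nabla w|\le KF\,(1+F'/\delta). \tag{A.3}
$$

Where $S<\sigma/2$, we have $|y-e_1|>\frac14$. Then either $|y'-e_1|\ge\frac18$, so that $\delta\ge8^{-4}$, or $z\ge\frac18$, so that $F'/\delta=rF'/z\le8$. Thus, everywhere on $\mathcal Q$,
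$$1+F'/\delta\le K\big(\sigma/2+S^2F'/\delta\big).$$
For small $T$, (A.2) therefore dominates (A.3), and $\mathcal N[w]\ge0$.

*Step 4: comparison.* Where $S=0$ or $z=0$, we have $w=0\le u$. At time $T$, we have $\delta\ge2\sigma$, so $w\le z=u$.

Take $N>\frac32\Lambda\sup_{\mathcal Q}|\partial_zw|$, and suppose that $e^{Nt}(w-u)$ has a positive maximum on $\mathcal Q$. At the maximum point, $t<T$, $S>0$ and $z>0$. There
$$\nabla w=\nabla u,\qquad L(w-u)\le0,\qquad\partial_t(w-u)\le-N(w-u).$$
Since $\psi'$ is 1-Lipschitz, it follows that $\mathcal N[w]-\mathcal N[u]<0$. This contradicts (A.1) and Step 3. Hence $u\ge w$ on $\mathcal Q$.

In the region of the claim, $S\ge\sigma/2$. Integrating in $z$ gives
$$U^\epsilon(t,y',z)-U^\epsilon(t,y',0)\ge\frac\sigma2\,\delta\log\cosh(z/\delta)\ge\frac\sigma2\,(z-\delta).$$
Letting $\epsilon\to0$ completes the proof. ∎
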